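# TRAFFIC QUASI-EQUILIBRIA SELECTED VIA RANDOMLY ABSENT DRIVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When link travel costs have jumps, Hall and Peterson replace Wardrop equilibria by "quasi-equilibria", in which a link at a jump may be charged any "quasi-cost" inside that jump. The quasi-equilibria form a product $S^*\times T^*$ of a polyhedron of flows and a polyhedron of quasi-costs. The "selection problem" is to determine which of its points are produced by a large number of individual drivers.

We treat drivers of equal size $w$ who are independently absent with probability $q$. The networks have preselected paths, fixed or elastic demand, no hard capacities, and nondecreasing link costs of at most exponential growth. As $w\to0$, the Nash equilibria approach $S^*\times T^*$ on every such network if and only if $q/w\to\infty$. In that case, if the population matches the demand curves up to rounding, the expected costs of all pure Nash equilibria converge to one and the same point of $T^*$. This point maximizes a weighted sum of Gaussian isoperimetric functions.

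When each driver is only rarely present, mixed equilibria and coarse correlated equilibria select that point too. For Poisson traffic the flows on the roads also converge, and their limit is "max-min fair" for certain relative entropies.

TABLE OF CONTENTS

1. Introduction
2. The Model
3. The Key Convergence Theorem
4. Duality Gaps
5. A Boundedness Theorem
6. Dual Selection Principles
7. The Main Selection Theorem
8. Correlated Plans
9. The Selection of Flows
10. Computational Considerations

**1. Introduction.** A roadway network with discontinuous link costs need not have a Wardrop equilibrium. Hall and Peterson [10] restore existence by filling each jump with a vertical segment. They justify the resulting quasi-costs informally, by a pair of traffic lights that delays some vehicles more than others, and they regard their theory as fundamentally different from Rosenthal's theory of indivisible drivers [16]. We ask whether indivisible drivers in fact produce quasi-equilibria and, when there are many quasi-equilibria, which ones they produce.

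For continuous costs, the passage from many drivers to a continuum is well understood. Haurie and Marcotte [11] treat divisible shipments. The closest work to ours is that of Cominetti, Scarsini, Schröder and Stier-Moses [7]. They prove that, with continuous costs, Nash equilibria approach Wardrop equilibria as vehicle sizes vanish. They also obtain the Poisson games of Myerson [13] when sizes stay fixed and participation probabilities vanish. For discontinuous or capacitated costs, Bernstein and Smith [3] and Correa, Schulz and Stier-Moses [8] study flows that no small group of drivers can improve upon. These form a larger set than $S^*$. The non-uniqueness of the multipliers analogous to $T^*$ is discussed by Larsson and Patriksson [12]. We know of no earlier result that selects within $S^*\times T^*$ by means of finite populations.

Our answer, under the hypotheses of section 2, has three parts. First, all limits of Nash equilibria are quasi-equilibria as soon as the expected number $q/w$ of absentees per unit of flow diverges, however slowly. No weaker condition on $q$ suffices (sections 3 and 4).

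Second, the costs of all pure Nash equilibria then have the same limit, provided the population matches the demand closely. Suppose that link $k$ carries flow $x_k$ at a jump of height $J_k$, and that its quasi-cost lies a fraction $\theta_k$ of the way up that jump. The limit maximizes
$$\sum_k \sqrt{x_k}\,J_k\,\varphi\big(\Phi^{-1}(\theta_k)\big)$$
over $T^*$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function (section 7). In particular, it does not depend on $q$. For rarely present drivers the conclusion extends to mixed equilibria and to coarse correlated equilibria, which describe no-regret learning (section 8). The corresponding learning theorem of Blum, Even-Dar and Ligett [5] requires costs of bounded slope.

Third, Poisson traffic also selects the flows on the roads. It keeps them as far as possible from the ends of the flat pieces of the cost curves, with distance measured by relative entropy (section 9).

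Several ideas are borrowed. Selecting an equilibrium by smoothing a discontinuity goes back to Nash [15]. Independent noise is used to limit one player's influence in [9], and Poisson tail exponents are used for selection in [14]. The form of our answer, with a strictly concave criterion for prices and a lexicographic one for flows, parallels the limits of penalty methods found by Cominetti and San Martín [6] and by Auslender, Cominetti and Haddou [1]. Those results concern minimizers of perturbed convex programs. Equilibria of finite populations need not be global minimizers of a potential, so we argue directly from the dual cones of [10].

**2. The Model.** We keep the notation of [10]. Links $1,\dots,r$ are the *return links*, one for each commodity, and links $r+1,\dots,n$ are the *real links*. Commodity $i$ has a finite nonempty family $[i]$ of feasible circuits. Each consists of return link $i$ and a nonempty path of real links. The incidence vectors $\delta^j\in\{0,1\}^n$ of the circuits determine the dual cones
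$$X=\Big\{\sum_j z_j\delta^j \;\Big|\; z\ge0\Big\},\qquad Y=\{y\mid \langle\delta^j,y\rangle\ge0\text{ for all }j\}.$$
We make the following hypotheses.

$(H_1)$ Each real link has a cost $c_k:[0,\infty)\to(0,\infty)$ that is nondecreasing, unbounded, and continuous at $0$.

$(H_2)$ There is a constant $A$ such that $c_k(t)\le Ae^{At}$ for all $k$ and $t$.

$(H_3)$ Each return link has a complete nondecreasing (that is, maximal monotone) curve $\gamma_i$, whose domain lies in $[0,\infty)$ and whose range is $\mathbb R$.

$(H_4)$ The network is *canonical*: the domain of each $\gamma_i$ contains a positive number, and each link lies on a feasible circuit.

Compared with [10], we exclude finite capacities and add $(H_2)$, so that expected costs are finite. Hypothesis $(H_4)$ can be arranged by the reduction in section 7 of [10].

For a real link, put $\gamma_k(0)=(-\infty,c_k(0)]$ and $\gamma_k(t)=[c_k(t-),c_k(t+)]$ for $t>0$. For a return link, put $D_i(\lambda)=\gamma_i^{-1}(-\lambda)$. This is the compact interval of demands compatible with travel cost $\lambda$. Fixed demand is the case $D_i\equiv\{d_i\}$.

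**2.1. Quasi-equilibria.** Whether demand is fixed or elastic, we call $(x,y)$ a *quasi-equilibrium* if
$$\text{(I) } x\in X,\ y\in Y;\qquad \text{(II) } \langle x,y\rangle=0;\qquad \text{(III) } y_k\in\gamma_k(x_k)\text{ for }k=1,\dots,n.$$
By Theorem 5 and Corollary 2B of [10], which do not need $(H_2)$, *the quasi-equilibria form a nonempty product $S^*\times T^*$ of convex polyhedra*. A nondecreasing curve cannot contain the four corners of a rectangle. Hence
$$\text{for each }k,\text{ either }x_k\text{ is constant on }S^*\text{ or }y_k\text{ is constant on }T^*.\tag{1}$$

We shall often determine the return components of $y$ from its real components by
$$y_i=-\min_{j\in[i]}\sum_{k>r}\delta^j_ky_k .\tag{2}$$
A quasi-equilibrium remains one if $y_k$ is raised to $c_k(0)$ on some real links with $x_k=0$, and the return components are then reset by (2). Indeed, used circuits avoid those links, so $y_i$ does not change if $x_i>0$. If $x_i=0$, then $y_i$ can only decrease, and $\gamma_i(0)$ is unbounded below. We call this operation *normalization*.

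**2.2. Finite populations.** A *population* is a finite set of drivers of common size $w\in(0,1]$. Driver $a$ has a commodity $i(a)$, a probability $p_a\in(0,1]$ of being present, and a reservation cost $v_a\in(0,\infty]$. Her options are to use a circuit in $[i(a)]$ or to stay home at cost $v_a$. She chooses, possibly at random, without knowing who else is present. All presences and random choices are independent.

Let $M_k$ be the number of present drivers who use link $k$, and let $L_k=wM_k$ be its *load*. A driver on the road pays the sum of $c_k(L_k)$ over her real links. In an *$\varepsilon$-equilibrium*, every option that a driver uses with positive probability has an expected cost, given her presence, within $\varepsilon$ of her best option. Nash equilibria are the case $\varepsilon=0$. If the $p_a$ are equal, the game is a congestion game in expected costs, so pure Nash equilibria exist [16].

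With a strategy profile we associate the vectors $x\in X$ and $y\in Y$ given by (2) and
$$x_k=\mathbb E L_k\quad(1\le k\le n),\qquad y_k=\mathbb E\,c_k(L_k+w)\quad(k>r).\tag{3}$$
We write $s_k$ for the standard deviation of $L_k$. One driver contributes at most $w$ to a load, so
$$\text{her expected cost of using link }k\text{ lies between }\mathbb E\,c_k(L_k)\text{ and }y_k.\tag{4}$$

The *mismatch* between the population and the demand curves is
$$\eta=\max_i\ \sup_{\lambda\ge0}\ \operatorname{dist}\Big(w\sum_{i(a)=i,\ v_a>\lambda}p_a,\ D_i(\lambda)\Big).$$
For any common probability $p$ one can achieve $\eta\le w$. To do so, give the $l$-th driver of commodity $i$ the reservation cost $\sup\{\lambda\mid \max D_i(\lambda)\ge lwp\}$, and keep the drivers for whom it is positive.

**2.3. Poisson populations.** In a Poisson population the count $M_k$ is Poisson with mean $x_k/w$, and a driver sees the other traffic with this same distribution [7,13]. Accordingly, a *Poisson equilibrium* is a flow $x\in X$ for which the vector $y$ given by (2) and (3) satisfies $\langle x,y\rangle=0$ and $y_i\in\gamma_i(x_i)$ for $i\le r$. Here we put $\eta=0$.

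Poisson equilibria exist. Formula (3) makes $y_k$ a continuous function of $x_k$ satisfying $(H_1)$, so it suffices to normalize a quasi-equilibrium for these smoothed costs.

An *equilibrium sequence* is either a sequence of $\varepsilon$-equilibria of finite populations with $w,\varepsilon,\eta\to0$, or a sequence of Poisson equilibria with $w\to0$. The network is fixed, and we suppress the index of the sequence.

In both cases $x_i\le\max D_i(0)+\eta$, so the flows are bounded. Moreover, for $\tau\ge0$,
$$s_k^2\le wx_k,\qquad \mathbb E\,e^{\tau L_k}\le \exp\big(x_k(e^{\tau w}-1)/w\big)\le\exp\big(x_k(e^\tau-1)\big).\tag{5}$$
By $(H_2)$, each moment of $c_k(L_k+w)$ is therefore bounded, uniformly over all profiles. In particular, $y$ is bounded.

**3. The Key Convergence Theorem.** We first examine a single link.

**Lemma a.** *Let $w\to0$ and $L=wM$, where $M$ is Poisson or a sum of independent Bernoulli variables. Suppose that $L$ has mean $x\to\bar x$ and standard deviation $s$. Let $c$ be one of the link costs, and let $L'$ be either $L$ or $L+w$.*

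(i) *If $c$ is continuous at $\bar x$, then $\mathbb E\,c(L')\to c(\bar x)$.*

(ii) *If $c$ has a jump of height $J$ at $\bar x$ and $s/w\to\infty$, then*
$$\mathbb E\,c(L')=c(\bar x-)+J\,\Phi\Big(\frac{x-\bar x}{s}\Big)+o(1).$$

*Proof.* By (5), $L'\to\bar x$ in probability and $c(L')$ is uniformly integrable. This gives (i).

In case (ii), the Berry–Esseen theorem shows that the distribution function of $(L'-x)/s$ differs uniformly from $\Phi$ by $O(w/s)$. Hence $P(L'=\bar x)\to0$ and
$$P(L'>\bar x)=\Phi\big((x-\bar x)/s\big)+o(1).$$
The function $c(t)-c(\bar x-)-J\,\mathbf 1_{\{t>\bar x\}}$ tends to $0$ as $t\to\bar x$ with $t\ne\bar x$. Its value at $L'$ therefore tends to $0$ in probability, and hence in mean. q.e.d.

An equilibrium sequence with $(x,y)\to(\bar x,\bar y)$ is called *diffuse* if $s_k/w\to\infty$ for each real link $k$ whose cost is discontinuous at $\bar x_k$. Such a link has $\bar x_k>0$ by $(H_1)$. Thus every convergent Poisson sequence is diffuse.

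**Theorem 1.** *Let a diffuse equilibrium sequence converge to $(\bar x,\bar y)$, and put $\bar\lambda_i=-\bar y_i>0$. Then $(\bar x,\bar y)\in S^*\times T^*$. Moreover, eventually*
$$\langle x,\bar y\rangle=0,\tag{6}$$
*and for each fixed $\lambda$, eventually*
$$x_i\le\max D_i(\lambda)+\eta\ \text{ if }0\le\lambda<\bar\lambda_i,\qquad x_i\ge\min D_i(\lambda)-\eta\ \text{ if }\lambda>\bar\lambda_i.\tag{7}$$

*Proof.* Consider finite populations first. By (4) and Lemma a, a driver's expected cost of using link $k$ tends to $\bar y_k$, uniformly over the drivers. There are finitely many circuits, and $\varepsilon\to0$. So eventually nobody uses a circuit with $\langle\delta^j,\bar y\rangle>0$, which gives (6).

If $\lambda<\bar\lambda_i$, then eventually every driver of commodity $i$ with $v_a\le\lambda$ stays home. If $\lambda>\bar\lambda_i$, then eventually none with $v_a>\lambda$ stays home. This gives (7).

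For Poisson populations, every used circuit has $\langle\delta^j,y\rangle=0$, and $y\to\bar y$. This again gives (6). Also $x_i\in D_i(-y_i)$, so (7) follows from monotonicity.

Condition (I) holds in the limit because the cones are closed, and (II) follows from (6). On real links, (III) follows from Lemma a. On return links, pass to the limit in (7) and then let $\lambda\to\bar\lambda_i$ from each side. Completeness of $\gamma_i$ yields $\bar x_i\in D_i(\bar\lambda_i)$. q.e.d.

**Corollary 1A.** *If all $p_a\le1-q$ and $q/w\to\infty$, then every cluster point of an equilibrium sequence lies in $S^*\times T^*$.*

*Proof.* Let $\pi_a\le1-q$ be the probability that driver $a$ appears on link $k$. Then
$$(s_k/w)^2=\sum_a\pi_a(1-\pi_a)\ge qx_k/w,\tag{8}$$
so every convergent subsequence is diffuse. q.e.d.

Note that (6) holds exactly, with no error term. This is why the selection theorem of section 7 needs no rate for $\varepsilon\to0$.

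**4. Duality Gaps.** For fixed demands, Corollary 1A has an explicit counterpart. Let $g_k(t)=\int_0^tc_k$ for $t\ge0$, and let $h_k$ be its convex conjugate. The objective functions of the dual problems in [10] are
$$g(x)=\sum_{k>r}g_k(x_k),\qquad h(y)=\sum_{i\le r}d_iy_i+\sum_{k>r}h_k(y_k).$$
By Theorem 2 of [10], $g(x)+h(y)$ is nonnegative on feasible pairs and vanishes exactly at quasi-equilibria.

**Theorem 2.** *Consider $N$ drivers with $v_a=\infty$ and $p_a\le1-q<1$, and let $d_i=w\sum_{i(a)=i}p_a$. Put $V_k=c_k((N+1)w)-c_k(0)$. Then every Nash equilibrium, pure or mixed, satisfies*
$$g(x)+h(y)\le\sum_{k>r}V_k\Big(\sqrt{wx_k/q}+w\Big).$$

*Proof.* The left side equals
$$\langle x,y\rangle+\sum_{k>r}\big[g_k(x_k)+h_k(y_k)-x_ky_k\big].$$
Put $\Delta_k=y_k-\mathbb E\,c_k(L_k)$. By telescoping, $\Delta_k\le V_k\max_mP(M_k=m)$. For a sum of independent Bernoulli variables, the largest point probability times the standard deviation is less than $1/2$ [2]. With (8), this gives $x_k\Delta_k\le\frac12V_k\sqrt{wx_k/q}$.

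By (4), each driver of commodity $i$ has expected cost at most $-y_i$. Summing with weights $wp_a$ and using (4) again gives $\sum_{k>r}x_k(y_k-\Delta_k)\le-\sum_id_iy_i$. Hence $\langle x,y\rangle\le\sum_{k>r}x_k\Delta_k$.

Next, convexity and conjugacy give
$$h_k(y_k)\le\mathbb E\big[(L_k+w)c_k(L_k+w)-g_k(L_k+w)\big],$$
$$\mathbb E\,g_k(L_k+w)\ge g_k(x_k)+w\,\mathbb E\,c_k(L_k).$$
So the $k$-th bracket is at most
$$\operatorname{Cov}\big(L_k,c_k(L_k+w)\big)+w\Delta_k\le\tfrac12V_k\sqrt{wx_k}+wV_k.$$
Adding the estimates proves the theorem. q.e.d.

The condition $q/w\to\infty$ cannot be weakened.

**Theorem 3.** *There is a network with the following property. Whenever $w\to0$ and $q/w$ stays bounded, there are populations with $p_a=1-q$ and $\eta=O(w)$ that have pure Nash equilibria whose flows converge to a point outside $S^*$.*

*Proof.* Take three parallel real links with
$$c_3(t)=c_5(t)=\max(1,t),\qquad c_4(t)=\begin{cases}1,&t\le1,\\ 1+t,&t>1.\end{cases}$$
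Commodity 1 has fixed demand $2$ and may use links 3 and 4. Commodity 2 has fixed demand $1$ and may use links 4 and 5. Unit flows with unit costs on the real links form a quasi-equilibrium. By (III) and the product structure, every flow in $S^*$ has $x_3,x_4,x_5\le1$, and hence $x_3=1$.

Suppose that $q/w\le\kappa$ and $q\le1/2$. Put $\zeta=e^{-2\kappa}$, $m=\lfloor1/w\rfloor$ and $l=\lfloor\zeta m\rfloor$, and let all $v_a=\infty$. Assign $m+l$ drivers of commodity 1 to link 3 and $m-l$ to link 4. Assign $l$ drivers of commodity 2 to link 4 and $m-l$ to link 5. Then $\eta\le2(w+q)$.

The users of links 4 and 5 pay $1$, the least possible cost. A user of link 3 pays at most $1+\zeta$. On link 4 she would expect to pay at least $1+(1-q)^m\ge1+\zeta$. The profile is therefore a Nash equilibrium, but $x_3\to1+\zeta$. q.e.d.

**5. A Boundedness Theorem.** We shall maximize over $T^*$, so we need its compactness.

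**Theorem 4.** *For a canonical network that has a quasi-equilibrium, $T^*$ is bounded.*

*Proof.* Fix $x\in S^*$ and let $y$ range over $T^*$. On a real link, $\gamma_k(x_k)$ is bounded above. If $x_i>0$, some circuit in $[i]$ is used. Its real links have positive quasi-costs and $\langle\delta^j,y\rangle=0$, so $y_i<0$. If $x_i=0$, then $\gamma_i(0)$ is bounded above, because the domain of $\gamma_i$ contains a positive number.

Thus all components of $y$ are bounded above. Every link lies on a circuit, for which $\langle\delta^j,y\rangle\ge0$, so they are also bounded below. q.e.d.

This proof does not use $(H_2)$ and allows finite capacities. Section 8 of [10] shows that a nonempty $T^*$ is unbounded when the network is not canonical. So, whenever equilibria exist, canonicality does characterize boundedness of $T^*$, contrary to the conjecture made there.

**6. Dual Selection Principles.** Let $K$ be the set of real links for which $y_k$ varies over $T^*$ and the flow $x_k$, which is constant on $S^*$ by (1), is positive. For $k\in K$ and $y\in T^*$, put
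$$J_k=c_k(x_k+)-c_k(x_k-)>0,\qquad \theta_k(y)=\frac{y_k-c_k(x_k-)}{J_k}\in[0,1].$$
The *Gaussian isoperimetric function* is $U(\theta)=\varphi(\Phi^{-1}(\theta))$, with $U(0)=U(1)=0$. It is continuous, and $U'=-\Phi^{-1}$ on $(0,1)$. Hence it is strictly concave.

**Problem C.** Given positive weights $\sigma_k$ for $k\in K$, maximize
$$W_\sigma(y)=\sum_{k\in K}\sigma_kJ_k\,U(\theta_k(y))\qquad\text{over }y\in T^*.$$

Maximizers exist by Theorem 4, and they agree on $K$ by strict concavity. Call $y\in T^*$ *normalized* if it satisfies (2) and has $y_k=c_k(0)$ on every real link whose flow vanishes throughout $S^*$. Normalization does not change $W_\sigma$, and a normalized vector is determined by its components in $K$. So Problem C has exactly one normalized solution, which we denote by $y(\sigma)$. We put
$$\hat y=y(\sigma)\quad\text{for the weights }\sigma_k=\sqrt{x_k}.$$

Dually, let $K'$ be the set of real links whose flow varies over $S^*$. For $k\in K'$ the quasi-cost is constant on $T^*$, and $\gamma_k^{-1}(\hat y_k)=[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k<\infty$. A *barrier* is a pair $e=(k,b)$ with $k\in K'$, $b\in\{\alpha_k,\beta_k\}$ and $b>0$. The *margin* of $x\in S^*$ at $e$ is
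$$\rho_e(x)=R(b,x_k),\qquad R(b,t)=b\log(b/t)-b+t,\qquad R(b,0)=\infty.$$
Here $R(b,t)$ is the relative entropy of the Poisson distribution with mean $b$ with respect to that with mean $t$. The margin decreases strictly as $x_k$ moves toward $b$.

**Problem F.** Find $\hat x\in S^*$ that is *max-min fair* [4] for the margins. This means that whenever $x\in S^*$ and $\rho_e(x)>\rho_e(\hat x)$, there is a barrier $f$ with
$$\rho_f(x)<\rho_f(\hat x)\le\rho_e(\hat x).$$

Any two solutions $x,x'$ agree on all real links. Otherwise their margins differ at some barrier. Among such barriers choose $e$ to minimize $\min(\rho_e(x),\rho_e(x'))$, and suppose that $\rho_e(x')<\rho_e(x)$. Fairness of $x'$ gives $f$ with $\rho_f(x)<\rho_f(x')\le\rho_e(x')$, contrary to the choice of $e$. Existence of a solution is part of Theorem 7.

**7. The Main Selection Theorem.** The relative sizes of the load fluctuations determine the limiting costs.

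**Theorem 5.** *Let a diffuse equilibrium sequence converge to $(\bar x,\bar y)$. Suppose that there is a sequence of numbers $s>0$ such that*
$$\eta/s\to0\qquad\text{and}\qquad s_k/s\to\sigma_k\in(0,\infty)\ \text{ for each }k\in K.$$
*Then $\bar y=y(\sigma)$.*

*Proof.* By Theorem 1, $(\bar x,\bar y)\in S^*\times T^*$. By (2) and Lemma a(i), $\bar y$ is normalized. It remains to show that $W_\sigma(y')\le W_\sigma(\bar y)$ for each $y'\in T^*$.

The product structure gives $\langle\bar x,y'\rangle=\langle\bar x,\bar y\rangle=0$. Together with (6) and the duality of $X$ and $Y$, this shows that eventually
$$0\le\langle x,y'\rangle=\sum_{k=1}^n(x_k-\bar x_k)(y'_k-\bar y_k).\tag{9}$$
We first bound the terms with $k\notin K$.

For a real link outside $K$, either $y'_k=\bar y_k$ or $\bar x_k=0$. In the second case $y'_k\le c_k(0)=\bar y_k$. The term is nonpositive in both cases.

For a return link with $y'_i\ne\bar y_i$, choose $\lambda>0$ so that $-\lambda$ lies strictly between $y'_i$ and $\bar y_i$. This is possible because $\bar y_i<0$. Both $y'_i$ and $\bar y_i$ belong to $\gamma_i(\bar x_i)$, so $D_i(\lambda)=\{\bar x_i\}$. If $y'_i>\bar y_i$, then $\lambda<\bar\lambda_i$, and (7) gives $x_i\le\bar x_i+\eta$. If $y'_i<\bar y_i$, it gives $x_i\ge\bar x_i-\eta$. Either way, the term is eventually at most $\eta|y'_i-\bar y_i|=o(s)$.

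For $k\in K$, put $t_k=(x_k-\bar x_k)/s_k$, $\theta'_k=\theta_k(y')$ and $\bar\theta_k=\theta_k(\bar y)$. Dividing (9) by $s$ now yields
$$\liminf\ \sum_{k\in K}\frac{s_k}{s}\,J_k\,t_k\,(\theta'_k-\bar\theta_k)\ \ge\ 0.\tag{10}$$
By Lemma a(ii), $\Phi(t_k)\to\bar\theta_k$.

Consider a term of (10) with $\theta'_k\ne\bar\theta_k$. If $0<\bar\theta_k<1$, it has a finite limit. If $\bar\theta_k=0$, then $t_k\to-\infty$ and $\theta'_k>\bar\theta_k$, so the term tends to $-\infty$. If $\bar\theta_k=1$, then $t_k\to+\infty$ and $\theta'_k<\bar\theta_k$, so it again tends to $-\infty$. No term tends to $+\infty$, so (10) excludes the last two cases. Therefore
$$\sum_{k:\ \theta'_k\ne\bar\theta_k}\sigma_kJ_k\,\Phi^{-1}(\bar\theta_k)\,(\theta'_k-\bar\theta_k)\ge0.$$
For these $k$, concavity gives $U(\theta'_k)\le U(\bar\theta_k)-\Phi^{-1}(\bar\theta_k)(\theta'_k-\bar\theta_k)$. Multiplying by $\sigma_kJ_k$ and summing, we obtain $W_\sigma(y')\le W_\sigma(\bar y)$. q.e.d.

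**Corollary 5A.** *An equilibrium sequence satisfies $y\to\hat y$ and $\operatorname{dist}(x,S^*)\to0$ in each of the following cases:*

(i) *the strategies are pure, all $p_a=1-q$, $q/w\to\infty$, and $\eta=o(\sqrt{wq})$;*

(ii) *the strategies are pure or mixed, $\max_ap_a\to0$, and $\eta=o(\sqrt w)$;*

(iii) *the populations are Poisson.*

*In (i) and (ii), the condition on $\eta$ holds whenever $\eta=O(w)$.*

*Proof.* In case (i), $s_k^2=wqx_k$, and we take $s=\sqrt{wq}$. In the other cases, $s_k^2=(1-o(1))wx_k$, and we take $s=\sqrt w$. Theorems 1 and 5 apply to every convergent subsequence, with $\sigma_k=\sqrt{\bar x_k}$. Since the sequence is bounded, the conclusion follows. q.e.d.

In these cases the proof of Lemma a shows that $\theta_k(\hat y)$ is the limiting probability that link $k\in K$ is loaded beyond its jump. Thus the selected quasi-cost is an actual average of travel costs over days.

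The fluctuations may also come from the drivers' own randomization.

**Corollary 5B.** *Consider one commodity with fixed demand $d$, and $N\to\infty$ drivers with $v_a=\infty$, a fixed probability $p_a=p$, and $w=d/(Np)$. If $p=1$, assume that every $c_k$ is continuous at $d$. Then along any sequence of symmetric mixed Nash equilibria, $y\to y(\sigma)$ with $\sigma_k=\sqrt{x_k(d-px_k)}$.*

*Proof.* The count $M_k$ is binomial, and $s_k^2=wx_k(d-px_k)/d$. Every convergent subsequence is therefore diffuse. Apply Theorem 5 with $s=\sqrt{w/d}$ and $\eta=0$. q.e.d.

**8. Correlated Plans.** Drivers who learn from day to day need not reach a Nash equilibrium. Call a pure strategy profile a *plan*. A random plan, independent of who is present, is a *coarse correlated $\varepsilon$-equilibrium* if no driver can lower her expected cost, given her presence, by more than $\varepsilon$ by committing to one option. For example, suppose that each driver's average regret in these expected costs is at most $\varepsilon$ over some period. Then the plan of a uniformly chosen day is such an equilibrium.

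Each plan has its own vectors $x$ and $y$, given by (2) and (3). These vectors are now random.

**Theorem 6.** *Suppose that all $p_a=p$, that $p\to0$ and $w\to0$, and that $\varepsilon$ and $\eta$ are $o(\sqrt w)$. Then along any sequence of coarse correlated $\varepsilon$-equilibria, $y\to\hat y$ in probability.*

*Proof.* Let $B_m$ be binomial with parameters $m$ and $p$, and put $u_k(m)=\mathbb E\,c_k(w(B_m+1))$. If a plan assigns $m$ drivers to link $k$, then $x_k=wpm$ and $y_k=u_k(m)$. Each of these drivers expects to pay $u_k(m-1)$ there. The identity
$$\operatorname{Cov}(B_m,f(B_m))=mp(1-p)\,\mathbb E[f(B_{m-1}+1)-f(B_{m-1})],$$
together with (5) and the Cauchy–Schwarz inequality, gives
$$x_k\big(u_k(m)-u_k(m-1)\big)=\frac p{1-p}\operatorname{Cov}\big(L_k,c_k(L_k+w)\big)=O(p\sqrt w)\tag{11}$$
uniformly over all plans.

Fix a pure Nash equilibrium of the same population, with vectors $x',y'$. Let $Q$ and $Q'$ be $wp$ times the total reservation cost of those who stay home in the random plan and in the Nash plan, respectively. Both are finite.

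Compare each driver's random option with a commitment to her Nash option, and sum with weights $wp$. By (4) and (11),
$$\mathbb E\Big[Q+\sum_{k>r}x_ky_k\Big]\le Q'+\mathbb E\sum_{k>r}x'_ky_k+o(\sqrt w).$$
In the Nash plan, compare her Nash option with her random option. In the same way,
$$Q'+\sum_{k>r}x'_ky'_k\le\mathbb E\Big[Q+\sum_{k>r}x_ky'_k\Big]+o(\sqrt w).$$
Adding the two inequalities gives
$$\mathbb E\sum_{k>r}(x_k-x'_k)(y_k-y'_k)\le o(\sqrt w).\tag{12}$$
Every term is nonnegative, because $u_k$ is nondecreasing.

Fix $k>r$ and $\zeta>0$. We claim that there is $b>0$ such that, eventually, every plan with $|y_k-y'_k|\ge\zeta$ has $|x_k-x'_k|\ge b\sqrt w$. Otherwise there is a subsequence of plans with $|y_k-y'_k|\ge\zeta$ and $x_k-x'_k=o(\sqrt w)$, along which both flows tend to some $\xi$.

If $c_k$ is continuous at $\xi$, this contradicts Lemma a(i). If not, then $\xi>0$. The function $t\mapsto(t-\xi)/\sqrt{w(1-p)t}$ has Lipschitz constant $O(1/\sqrt w)$ near $\xi$, so its values at $x_k$ and $x'_k$ differ by $o(1)$. This contradicts Lemma a(ii), and proves the claim.

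The claim and (12) give $P(|y_k-y'_k|\ge\zeta)\to0$. Finally, $y'\to\hat y$ by Corollary 5A, and the return components follow from (2). q.e.d.

**9. The Selection of Flows.** Inside a flat piece of a cost curve, fluctuations change the expected cost by exponentially small amounts. An exact Poisson equilibrium responds even to these.

**Theorem 7.** *Problem F has a solution $\hat x$. Along every sequence of Poisson equilibria with $w\to0$, we have $x_k\to\hat x_k$ for every real link $k$.*

*Proof.* Write $x=\sum_jz_j\delta^j$ with $z\ge0$, and take any subsequence along which $z\to\bar z$. Then $x\to\bar x\in S^*$ and $y\to\hat y$ by Corollary 5A. By boundedness and the uniqueness shown in section 6, it suffices to prove that $\bar x$ solves Problem F.

For $k\in K'$, split the excess cost as $y_k-\hat y_k=Z_{(k,\beta_k)}-Z_{(k,\alpha_k)}$, where
$$Z_{(k,\beta_k)}=\mathbb E\big(c_k(L_k+w)-\hat y_k\big)^+,\qquad Z_{(k,\alpha_k)}=\mathbb E\big(\hat y_k-c_k(L_k+w)\big)^+.$$
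The cost $c_k$ equals $\hat y_k$ on $(\alpha_k,\beta_k)$, exceeds it beyond $\beta_k$, and is less than it on $(0,\alpha_k)$. In particular, the second quantity vanishes if $\alpha_k=0$.

**Lemma b.** *For each barrier $e$, we have $-w\log Z_e\to\rho_e(\bar x)$.*

To prove the lemma, first let $e=(k,\beta)$ with $\beta=\beta_k$. For each $u>1$, Hölder's inequality and the moment bound give $Z_e\le C_u\,P(L_k+w\ge\beta)^{1-1/u}$. For $\tau\ge0$,
$$P(L_k+w\ge\beta)\le\exp\Big(-\frac{\tau(\beta-w)-x_k(e^\tau-1)}{w}\Big).$$
Since $\bar x_k\le\beta$, the supremum of $\tau\beta-\bar x_k(e^\tau-1)$ over $\tau\ge0$ is $R(\beta,\bar x_k)$. Hence $\liminf(-w\log Z_e)\ge\rho_e(\bar x)$. This suffices if $\bar x_k=0$.

If $\bar x_k>0$, take any $b>\beta$. Then
$$Z_e\ge\big(c_k(b)-\hat y_k\big)\,P\big(M_k=\lceil b/w\rceil\big).$$
Stirling's formula gives $\limsup(-w\log Z_e)\le R(b,\bar x_k)$, and we let $b\downarrow\beta$.

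Now let $e=(k,\alpha)$ with $0<\alpha=\alpha_k\le\bar x_k$. For one bound, use $Z_e\le\hat y_kP(L_k+w\le\alpha)$ and the exponential estimate with $\tau\le0$. For the other, use $Z_e\ge(\hat y_k-c_k(b))P(M_k=\lfloor b/w\rfloor-1)$ with $0<b<\alpha$, and let $b\uparrow\alpha$. This proves the lemma.

We next dualize (9). Eventually every circuit with $\bar z_j>0$ is used, so $\langle\bar x,y\rangle=0$. For any $x'\in S^*$ we therefore have
$$0\le\langle x',y\rangle=\sum_{k=1}^n(x'_k-\bar x_k)(y_k-\hat y_k).\tag{13}$$
The term of a return link is eventually nonpositive. Indeed, if $x'_i>\bar x_i$, then eventually $x'_i>x_i$. Both $(x'_i,\hat y_i)$ and $(x_i,y_i)$ lie on $\gamma_i$, so $y_i\le\hat y_i$. The case $x'_i<\bar x_i$ is symmetric. Real links outside $K'$ contribute nothing.

Let $E^-$ and $E^+$ be the sets of barriers at which the margin of $x'$ is, respectively, smaller and larger than that of $\bar x$. Raising $x_k$ lowers the margin at $\beta_k$ and raises it at $\alpha_k$. So, writing $k(e)$ for the link of $e$, (13) implies
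$$\sum_{f\in E^-}|x'_{k(f)}-\bar x_{k(f)}|\,Z_f\ \ge\ \sum_{e\in E^+}|x'_{k(e)}-\bar x_{k(e)}|\,Z_e .$$
Let $e\in E^+$. Then $\rho_e(\bar x)$ is finite. If every $f\in E^-$ had $\rho_f(\bar x)>\rho_e(\bar x)$, Lemma b would make the left side $o(Z_e)$, which is impossible. Hence some $f$ has $\rho_f(x')<\rho_f(\bar x)\le\rho_e(\bar x)$, as required. q.e.d.

There is no such theorem for finite populations with a fixed $p$. Take two parallel links of cost $\max(1,t)$, with $p=d=1/2$ and $Nw=1$. No load ever exceeds $1$, so every assignment of the drivers to the two links is a Nash equilibrium.

**10. Computational Considerations.** Neither selection requires a game to be solved. One quasi-equilibrium gives linear descriptions of $S^*$ and $T^*$ by Corollary 2B of [10]. Problem C is then a separable concave program with linear constraints. In Problem F, a lower bound on a margin is just a bound on one link flow.

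As an example of Problem C, let parallel links 2 and 3 merge into link 4, and let link 5 bypass all three. The demand is $3$, and
$$c_2(t)=c_3(t)=\begin{cases}1,&t\le1,\\1+t,&t>1,\end{cases}\qquad c_4(t)=\begin{cases}1,&t\le2,\\t,&t>2,\end{cases}\qquad c_5(t)=\max(5/2,\,t).$$
The real link flows are $(1,1,2,1)$, and $T^*$ is the segment on which $\theta_2=\theta_3$ and $\theta_2+\theta_4=1/2$. The quasi-equilibrium conditions thus leave open whether the delay occurs before or after the merge.

Problem C maximizes $2U(\theta_2)+\sqrt2\,U(\theta_4)$. Its optimality condition is
$$\sqrt{x_2}\,\Phi^{-1}(\theta_2)+\sqrt{x_3}\,\Phi^{-1}(\theta_3)=\sqrt{x_4}\,\Phi^{-1}(\theta_4),$$
which has the form of a conservation law at the merge. It gives $\theta_2\approx0.287$ and $\theta_4\approx0.213$.

The weights of Corollary 5B give a different point for every $p>0$; for $p=1$ they give $\theta_2\approx0.322$. So the restriction to pure strategies in Corollary 5A(i) cannot be dropped.

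As an example of Problem F, take demand $2$ and two parallel links whose costs equal $1$ up to flows $1$ and $4$, respectively, and are larger beyond. The first link can carry any flow $t\in[0,1]$ in a quasi-equilibrium. Poisson traffic selects the root of $R(1,t)=R(4,2-t)$, namely $t\approx0.167$. This value does not depend on how the costs rise beyond their flat pieces, as long as $(H_1)$ and $(H_2)$ hold.

We have not obtained rates of convergence in Theorems 5–7, and we have not treated hard capacities or vehicles of unequal size.
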